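# When Do Strong and Epistemic Credal Networks Agree?

Claude

*Autonomous unpublished manuscript*

## Abstract

A credal network can be read under strong independence or under epistemic irrelevance. The two readings are known to give the same posterior bounds in a few special cases, such as prediction in hidden Markov models. We ask how far apart they can be once the graph, the imprecise nodes, the query node and the observed nodes are fixed. We prove that there are only two possibilities, and that a polynomial-time test on the graph tells them apart. Either the bounds coincide for all parameters, and can be computed by ordinary Bayesian network inferences, or some parameters make the strong interval almost a point and the epistemic interval almost vacuous. In the second case a disagreement already occurs with ternary variables, though not always with binary ones.

## 1 INTRODUCTION

A Bayesian network builds a joint distribution from one conditional table for each node of an acyclic directed graph (Pearl, 1988). A *credal network* replaces each conditional distribution by a convex set of distributions, and answers a query with an interval (Cozman, 2000).

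That interval depends on the meaning given to the graph. Under *strong independence*, the model is the convex hull of a set of Bayesian networks. Under *epistemic irrelevance* (Walley, 1991), one requires only that the distribution of each variable, given all its non-descendants, stays in its local set. The epistemic interval always contains the strong one. A modeller who cannot justify strong independence needs to know how much a conclusion depends on it.

Earlier work treats particular models. De Cooman et al. (2010) note that the two concepts agree on forward inferences in trees, and measure their difference on backward inferences experimentally. Mauá et al. (2013, 2014) prove agreement for prediction in hidden Markov models (HMMs), and for marginals in networks whose only imprecise nodes are vacuous roots. They use these equivalences to transfer an algorithm in one direction and hardness results in the other. They also give a four-node HMM on which the concepts differ, and remark that the situation in general networks is unclear. De Bock (2017) gives decomposition rules and separation properties for epistemic networks. We know of no general necessary condition for agreement, and of no result on how large the disagreement can be on a given graph.

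In this paper we determine both. From the graph and the positions of the imprecise, queried and observed nodes, we construct a *precedence graph*. If it is acyclic, the two concepts always agree (Theorem 1). If it has a cycle, the strong interval can be confined near any prescribed probability while the epistemic interval nearly fills $[0,1]$ (Theorem 2). The worst-case difference between the two lower probabilities is therefore either 0 or 1 for every structure. The criterion remains exact when variables are at most ternary (Theorem 3). Table 1 lists some consequences, with new results in boldface.

Table 1: Agreement for All Parameters

| MODEL | CONDITION |
|---|---|
| Predictive HMM | Always (Mauá et al., 2013) |
| Tree, no observed ancestor of the query | **Iff each imprecise node is the root or has its parent on the root-to-query path** |
| All nodes but the query observed | **Iff each imprecise descendant of the query is its child** |
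| Any network | **Iff the precedence graph is acyclic** |

The proofs use several known ideas. Theorem 1 adapts backward induction for soluble influence diagrams (Lauritzen and Nilsson, 2001), and the precedence graph is a relative of the relevance graph of Koller and Milch (2003). Passing values along paths is the usual way to prove a graphical criterion complete (Geiger and Pearl, 1990; van Merwijk et al., 2022). Our separating distributions are modelled on the boxes of Popescu and Rohrlich (1994). For long cycles they resemble the guessing game of Almeida et al. (2010).

## 2 CREDAL NETWORKS

Let $G$ be an acyclic directed graph on a node set $N$. We write $\mathrm{pa}(v)$, $\mathrm{an}(v)$ and $\mathrm{nd}(v)$ for the parents, ancestors and non-descendants of $v$, none of which includes $v$. We put $\mathrm{fa}(v):=\mathrm{pa}(v)\cup\{v\}$ and $\mathrm{An}(v):=\mathrm{an}(v)\cup\{v\}$. A set is *ancestral* if it contains the ancestors of its members. Paths and components ignore the directions of arcs, unless we say otherwise.

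A credal network assigns to each node a finite variable $X_v$. For each value $x_{\mathrm{pa}(v)}$, it specifies a polytope $Q(X_v|x_{\mathrm{pa}(v)})$ of probability mass functions (pmfs), given by its extrema. The *strong extension* is the convex hull of the products $\prod_v\kappa_v(x_v|x_{\mathrm{pa}(v)})$ whose factors belong to these polytopes. The *epistemic extension* is the set of joint pmfs $p$ satisfying

$$p(X_v|x_{\mathrm{nd}(v)})\in Q(X_v|x_{\mathrm{pa}(v)})\quad\text{whenever }p(x_{\mathrm{nd}(v)})>0. \tag{1}$$

It contains the strong extension.

An inference involves a query node $q$, a function $f$ of $X_q$, and evidence $e$ that fixes the variables of a set $O\subseteq N\setminus\{q\}$. Its result is the range of $\mathbb E_p[f|e]$ as $p$ runs over the chosen extension. We assume throughout that $p(e)>0$ on the epistemic extension.

Summing out a childless node outside $O\cup\{q\}$ maps each extension onto the corresponding extension of the smaller network. For (1), this holds because conditioning on fewer non-descendants takes convex combinations, and because multiplying by a fixed table for the removed node preserves the constraints. We therefore assume, in Table 1 and below, that every node is in $O\cup\{q\}$ or has a descendant there.

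A *structure* is a tuple $(G,I,q,O)$, where $I$ is the set of *imprecise* nodes. A network has this structure if its graph is $G$ and the local sets of all nodes outside $I$ are singletons.

Let $G^\circ$ be $G$ without the arcs that leave observed nodes. A node $d\in I$ is *active* if some node of $\mathrm{An}(d)$ is connected to $q$ in $G^\circ$. The *region* of $d$ is

$$R(d):=\{v: v\text{ is connected to } d\text{ or to } q\text{ in } G^\circ-\mathrm{pa}(d)\}.$$

If $q\in\mathrm{pa}(d)$, only connections to $d$ count. Parents and ancestors always refer to $G$.

**Definition 1.** *The precedence graph has the active nodes as its vertices. For $d\ne d'$, it has an arc $d\Rightarrow d'$ if $R(d)$ meets $\mathrm{An}(d')$. It has a loop at $d$ if $R(d)$ meets $\mathrm{an}(d)$. The structure is* sequential *if this graph has no directed cycle, loops included.*

The precedence graph can be built with a constant number of searches of $G$ for each imprecise node.

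**Example 1.** *Let $G$ be $1\to3\leftarrow2$, with $I=\{1,2\}$, $q=3$ and no evidence. Then $1\Rightarrow2\Rightarrow1$. Next, let $G$ be $4\leftarrow1\to2\to3$, with $I=O=\{3\}$ and $q=4$. Then $R(3)=\{1,3,4\}$ contains an ancestor of $3$, so there is a loop. These are the structures of the two numerical examples of disagreement in Mauá et al. (2013).*

## 3 EQUIVALENCE AND SEPARATION RESULTS

We first treat sequential structures. We then show that every other structure contains one of two patterns, and use these to separate the extensions.

### 3.1 SEQUENTIAL STRUCTURES

**Theorem 1.** *In a credal network with a sequential structure, the strong and epistemic extensions give the same lower and upper posterior expectations for every function of $X_q$.*

*Proof.* We use the following fact here and in Lemma 1. A path of $G^\circ$ that enters an ancestral set does so by moving from a child to a parent, so the node at which it enters is unobserved.

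Let $K$ be the component of $q$ in $G^\circ$, and let $d$ be active. Follow a path of $G^\circ$ from $q$ until it first meets $\mathrm{An}(d)$, at a node $y$. This node is unobserved. If $y\ne d$, then $y\in\mathrm{pa}(d)$, since otherwise $y\in R(d)$ and there is a loop. In either case $d\in K$, and hence $R(d)\subseteq K$.

List the active nodes as $d_1,\dots,d_m$, so that all precedence arcs point forward. Let $S_0$ be the union of $\mathrm{An}(d)$ over the inactive $d\in I$. This set is disjoint from $K$. Put

$$T_i:=S_{i-1}\cup\mathrm{an}(d_i),\qquad S_i:=T_i\cup\{d_i\}.$$

These sets are ancestral. As there are no loops or backward arcs, and $R(d_i)\subseteq K$, we have

$$R(d_i)\cap T_i=\emptyset. \tag{2}$$

In particular $d_i\notin T_i$. We can thus order $N$ topologically so that $S_0$ comes first and the predecessors of $d_i$ are exactly $T_i$.

Take $p$ in the epistemic extension and $\mu\ge\mathbb E_p[f|e]$. The chain rule writes $p$ as a product of kernels $\kappa_v$, each conditional on all predecessors of $v$. By (1) and convexity, each kernel takes its values in $Q(X_v|x_{\mathrm{pa}(v)})$; on null events we choose it so. Call a kernel *local* if it depends only on the parents. The kernels of nodes outside $I$ are local. With the observed variables fixed at $e$ in all sums, we have

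$$\Phi:=\sum_x\,(f(x_q)-\mu)\prod_v\kappa_v\le0 .$$

For $i=m,\dots,1$, we make the kernel of $d=d_i$ local without increasing $\Phi$. At this step all kernels outside $S_i$ are local. Write $R=R(d)$. We have three facts:

- The kernels of nodes in $R\setminus\{d\}$, and the function $f$, involve only unobserved variables in $R\cup\mathrm{pa}(d)$.
- The kernels of nodes in $T_i$ involve no variable in $R$, by (2).
- A node outside $R\cup T_i$ has no unobserved parent in $R$, since it would then belong to $R$.

Consequently

$$\Phi=\sum_{x_{N\setminus R}}B(x_{N\setminus R})\sum_{x_d}\kappa_d(x_d|x_{T_i})\,U_i(x_d,x_{\mathrm{pa}(d)}),$$

where $B\ge0$ and

$$U_i:=\sum_{x_{R\setminus\{d\}}}(f(x_q)-\mu)\prod_{v\in R\setminus\{d\}}\kappa_v. \tag{3}$$

For each parent configuration, replace $\kappa_d$ by an extreme point of the local set that minimizes the inner sum. The new kernel is local, and $\Phi$ does not increase.

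At the end all kernels outside $S_0$ are local. Hence $\Phi=BU$, where $B$ is the sum-product of the kernels outside $K$, and $U$ is the sum-product of $f-\mu$ and the kernels in $K$. The kernels outside $K$ have not changed and $p(e)>0$, so $B>0$. Therefore $U\le0$.

Finally, replace the kernels in $S_0$ by arbitrary local ones. This leaves $U$ unchanged, and gives a member $p'$ of the strong extension with $\mathbb E_{p'}[f|e]\le\mu$. The lower expectations are thus equal. For the upper expectations, use $-f$. □

**Corollary 1.** *For sequential structures with rational parameters, inference under either concept reduces to polynomially many inferences in Bayesian networks on subgraphs of $G$. In particular, it takes polynomial time in polytrees and in networks of bounded treewidth.*

*Proof.* The kernels chosen above depend on $\mu$ but not on $p$. They are found by evaluating (3), which is a Bayesian network inference for each value of its arguments. The proof shows that the lower expectation is at most $\mu$ exactly when $U\le0$. The lower expectation is attained at a product of local extrema, so it is a rational number of polynomial size, and bisection recovers it. □

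### 3.2 THE SHAPE OF A SHORTEST CYCLE

Fix a structure that is not sequential, and a shortest cycle $d_1\Rightarrow\dots\Rightarrow d_k\Rightarrow d_1$ of its precedence graph. Indices are taken modulo $k$. By minimality, there are no other arcs or loops among these nodes. Put

$$D:=\{d_1,\dots,d_k\},\qquad A:=\textstyle\bigcup_i\mathrm{an}(d_i).$$

The sets $A$ and $D$ are disjoint. Indeed, if $d_i\in\mathrm{an}(d_j)$, then $R(d_{i-1})$ meets $\mathrm{an}(d_j)$, which gives an additional arc or loop.

We call the components of $G^\circ-A$ *cells*. Since $A$ is ancestral, every node of a cell has a directed path to $O\cup\{q\}$ within that cell. A node of $D$ has no parent in its cell, and forms a cell by itself if it is observed.

A node $t\notin A$ is *linked* to an unobserved node $b\in A\cup D$ if $b$ lies in the cell of $t$ or has a child there. If $q\in A$, we regard its cell as empty and say that it is linked only to itself.

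**Lemma 1.** *One of the following patterns occurs.*

*(a) The node $q$ is linked to distinct nodes $b_1,b_2$, and no set $\mathrm{fa}(d)$ with $d\in D$ contains both. The other nodes of $D$, called spare, each lie in a cell that contains neither $q$ nor another node of $D$.*

*(b) The cell of $q$ contains no node of $D$, and $q$ is linked to some $y_0\in A$. There is a possibly empty collection of disjoint pairs $(d,b)$, none containing $y_0$, in which $d\in D$ is unobserved and linked to $b\notin\mathrm{fa}(d)$. Two nodes of $D$ share a cell only if they form a pair. The nodes of $D$ outside the pairs, called spare, do not have $y_0$ as a parent.*

*Proof.* If the cell of $q$ contains no node of $D$, then $q$ is linked to some node of $A$. To see this, use the fact that $d_1$ is active, and follow a path from $q$ until it first meets $A\cup D$.

Suppose that two nodes of $D$ share a cell. Each then lies in the region of the other, so $k=2$. If the cell contains $q$, we have (a) with $b_i=d_i$. Otherwise we have (b) with the pair $(d_1,d_2)$. From now on, assume that the nodes of $D$ lie in different cells.

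For each $i$, take a shortest path in $G^\circ-\mathrm{pa}(d_i)$ from $\{d_i,q\}$ to $\mathrm{An}(d_{i+1})$, or to $\mathrm{an}(d_1)$ if $k=1$. Call its ends $t_i$ and $y_i$. The node $y_i$ is unobserved. The path lies in $R(d_i)$, and there are no additional precedence arcs, so only its last node can belong to $A$. It follows that:

- $t_i$ is linked to $y_i$, and $y_i\notin\mathrm{fa}(d_i)$;
- if $k\ge2$, then $y_i$ belongs to $\mathrm{An}(d_j)$ only for $j=i+1$, so the $y_i$ are distinct.

If $k\ge2$ and $d_{i+1}$ lies in the cell of $q$, reset $t_i:=q$ and $y_i:=d_{i+1}$. Both properties are preserved. Let $\Lambda$ be the set of indices $i$ such that $q$ is linked to $y_i$.

If $k=1$ and $d_1$ lies in the cell of $q$, we have (a) with the nodes $d_1,y_1$. If $k=2$ and $\Lambda=\{1,2\}$, we have (a) with $y_1,y_2$. If $k\ge3$, then $\Lambda$ is empty, because $i\in\Lambda$ would put $y_i$ in $R(d_{i+2})$ and give the additional arc $d_{i+2}\Rightarrow d_{i+1}$.

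In all remaining cases, therefore, $|\Lambda|\le1$. No $d_i$ lies in the cell of $q$, as for $k\ge2$ this would put both $i-1$ and $i$ in $\Lambda$. Hence all $y_i$ belong to $A$. For $i\notin\Lambda$ we have $t_i=d_i$, and this node is unobserved because its path has positive length. We take the pairs $(d_i,y_i)$ with $i\notin\Lambda$. If $\Lambda=\{i\}$, put $y_0:=y_i$, which is not a parent of the spare node $d_i$. If $\Lambda$ is empty, let $y_0$ be any node of $A$ to which $q$ is linked. This gives (b). □

The next lemma lets a cell carry values between nodes.

**Lemma 2.** *Let $L$ be a cell and $\Gamma$ a finite abelian group. Choose two or three unobserved nodes as terminals, including $q$ if $q\in L$. Suppose that each terminal either belongs to $L\cap(D\cup\{q\})$, or belongs to $A$ and has a child in $L$ but none in $L\cap D$. Let the terminals in $A$ be independent and uniform on $\Gamma$.*

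*There are precise tables on $L$, with unobserved variables in $\Gamma$, observed variables binary, and nodes of $D$ uniform whatever their parents, for which the evidence has positive probability and has the following effect.*

*(i) Two terminals become equal and uniformly distributed.*

*(ii) Three terminals become, up to fixed signs, uniform on $\{v_0=v_1=v_2\}$ or on $\{v_0+v_1+v_2=0\}$.*

*Each terminal in $A$, and in case (i) each terminal other than $q$, is read by just one other node.*

*Proof.* Choose one outgoing arc within $L$ for every node of $L\setminus(O\cup\{q\})$. These arcs form a forest. Extend it to a spanning tree of $L$, and attach each terminal in $A$ by one arc. Nodes of $D$ have no incoming arcs in this tree. Let $F$ be the smallest subtree containing the terminals.

A sink of $F$ other than $q$ is not a terminal, so it has at least two parents in $F$. From each such sink that is unobserved, follow the chosen arcs. The resulting path leaves $F$ and cannot return, so it ends at an observed node. These paths are disjoint, since they hang from different nodes of a subtree. Add them to $F$ to obtain $F'$.

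Make every node without parents in $F'$ uniform. Let every other unobserved node equal the sum of its parents in $F'$. Let every other observed node report whether that sum is zero, and let the evidence say that it is.

Label each arc of $F$ by the value of its tail, and give each terminal an extra outgoing arc that carries its value. Given the evidence, the labels are uniform on the solutions of these equations:

- at a source, all outgoing labels are equal;
- at a sink, the incoming labels sum to zero;
- elsewhere, each outgoing label is the sum of the incoming ones.

Every node now has degree two, except for one node of degree three when there are three terminals. A node of degree two makes its labels equal up to sign. The node of degree three makes its labels equal if it has at most one incoming arc, and otherwise makes a signed sum of them vanish. This proves (ii), and (i) up to a sign. We remove that sign by negating a terminal other than $q$ at the node that reads it. □

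We use two further devices. To *filter* a terminal that has a single reader, we let the reader first pass its value through a random channel whose output is uniform on $\Gamma$ when its input is uniform. The channel is absorbed into the reader's table. Lemma 2 then describes the output, and the terminal is related to that output by the reverse channel. To *pin* a spare node at a value, we make it uniform and copy it along a directed path in its cell to an observed node, at which we observe that value. The path may have length zero.

In our constructions the nodes of $A\cup D$ are uniform and ignore their parents, and nodes with no assigned role are independent fair bits. This defines a *base* Bayesian network $p_0$, with expectation $\mathbb E_0$. Parts of it that use different cells and different terminals remain independent given $e$.

To obtain a credal network, we choose for each $d\in D$ a polytope $W_d$ of positive functions of $X_d$ with average one. We set

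$$Q(X_d|x_{\mathrm{pa}(d)}):=\{w/|\mathcal X_d| : w\in W_d\},$$

where $\mathcal X_d$ is the domain of $X_d$, and keep all other tables. By the chain rule, every member of the epistemic extension dominates a positive multiple of $p_0$, so it gives $e$ positive probability. Every strong posterior expectation is a convex combination of ratios

$$\frac{\mathbb E_0[f\prod_{d\in D}w_d\,|\,e]}{\mathbb E_0[\prod_{d\in D}w_d\,|\,e]}, \tag{4}$$

where $w_d$ is a function of $x_{\mathrm{fa}(d)}$ that lies in $W_d$ for each parent configuration. The epistemic extension also admits weights that do not factorize.

**Lemma 3.** *Let $\rho$ be a function of $x_{A\cup D}$. Suppose that, for each $d\in D$ and all values of the other arguments, $\rho$ belongs to $W_d$ as a function of $x_d$. Then $p:=p_0\rho$ belongs to the epistemic extension.*

*Proof.* Let $d\in D$. All arguments of $\rho$ other than $x_d$ belong to $\mathrm{nd}(d)$, and under $p_0$ the variable $X_d$ is uniform given $X_{\mathrm{nd}(d)}$. Hence $p$ and $p_0$ have the same marginal on $\mathrm{nd}(d)$, and $p(x_d|x_{\mathrm{nd}(d)})=\rho/|\mathcal X_d|$. So $p$ is a pmf that satisfies (1) at $d$.

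If $v\in\mathrm{an}(d)$, then $\{v\}\cup\mathrm{nd}(v)\subseteq\mathrm{nd}(d)$, so (1) holds at $v$. If $v\notin A\cup D$, then $\rho$ is a function of $x_{\mathrm{nd}(v)}$ and cancels from the conditional in (1). □

### 3.3 MAXIMAL DISAGREEMENT

**Theorem 2.** *Consider a structure that is not sequential, and let $\gamma\in[0,1]$ and $0<\varepsilon<1/2$. There are a credal network with this structure and an event about $X_q$ whose posterior probability interval lies in $[\gamma-\varepsilon,\gamma+\varepsilon]$ under strong independence, and contains $[\varepsilon,1-\varepsilon]$ under epistemic irrelevance.*

*Proof.* Choose a prime $r$ and a nonempty proper subset $C\subset\mathbb Z_r$ such that $|C|/r$ is within $\varepsilon/2$ of $\gamma$. For a large $n$, let $\Gamma:=\mathbb Z_r^{n+1}$ and

$$H(z,z'):=z_0+z'_0+\sum_{j=1}^nz_jz'_j\in\mathbb Z_r .$$

If one argument is fixed and the other is uniform, then $H$ is uniform. For an $r$th root of unity $\omega\ne1$, the matrix $(\omega^{u\cdot u'})$ indexed by $\mathbb Z_r^n$ has orthogonal rows, and so has norm $r^{n/2}$. This gives Lindsey's inequality: for independent uniform $z,z'$ and any functions $a,a'$,

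$$\big|\mathbb E[\omega^{H(z,z')}a(z)a'(z')]\big|\le r^{-n/2}\|a\|_\infty\|a'\|_\infty. \tag{5}$$

We now define the base network, a function $\sigma$ of $X_q$, and a function $\ell$ of $X_{A\cup D}$. We write $Z_v$ for a designated coordinate of $X_v$, which is all of $X_v$ unless stated otherwise. Spare nodes take values in $\mathbb Z_r$ and are pinned at zero.

*Pattern (a).* Give the nodes in the cell of $q$ two coordinates, generated independently. In coordinate $j$, apply Lemma 2(i) to $q$ and $b_j$; if $b_j=q$, simply make that coordinate uniform. The lemma applies because no $\mathrm{fa}(d)$ contains both $b_1$ and $b_2$. When $b_j\in D$, let $Z_{b_j}$ be its $j$th coordinate. Given $e$, we have $X_q=(Z_{b_1},Z_{b_2})$, uniform on $\Gamma^2$. Put

$$\sigma:=H(X_q),\qquad \ell:=H(Z_{b_1},Z_{b_2})+\sum_{d\text{ spare}}Z_d.$$

*Pattern (b).* Use Lemma 2(i) over $\mathbb Z_r$ to make $X_q=X_{y_0}$, unless $q=y_0$. For each pair $(d,b)$, use it over $\Gamma$, and filter $b$ by the channel that outputs a uniform $v$ with $H(v,x_b)=0$. Given $e$, the pair $(Z_d,Z_b)$ is uniform on $\{H=0\}$. Put

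$$\sigma:=X_q,\qquad \ell:=Z_{y_0}+\sum_{(d,b)}H(Z_d,Z_b)+\sum_{d\text{ spare}}Z_d.$$

In both patterns, given $e$, we have $\ell=\sigma$, and this value is uniform. Also, $\ell$ takes all values equally often when any one $Z_d$ with $d\in D$ varies. Let $W_d$ consist of the functions of $Z_d$ with average one and values in $[\varepsilon,r]$. Our event is $\sigma\in C$.

*The epistemic interval.* For each $c\in\mathbb Z_r$, Lemma 3 applies to

$$\rho:=\varepsilon+(1-\varepsilon)\,r\,\mathbf 1[\ell=c].$$

The resulting pmf has $p(\sigma=c|e)\ge1-\varepsilon$. Taking $c$ inside and outside $C$ proves the claim.

*The strong interval.* We bound (4) for $f=\omega^\sigma$, where $\omega\ne1$ is an $r$th root of unity. The denominator is at least $\varepsilon^k$.

In pattern (a), no $w_d$ depends on both $Z_{b_1}$ and $Z_{b_2}$. The other arguments of the weights are independent of these two. Fixing them and applying (5) bounds the modulus of the numerator by $r^kr^{-n/2}$.

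In pattern (b), fix the observed and pinned variables. The numerator is the uniform average, over the remaining variables of $A\cup D$, of

$$\omega^{z_{y_0}}\prod_{(d,b)}\Big(\sum_{j=0}^{r-1}\omega^{jH(z_d,z_b)}\Big)\prod_{d\in D}w_d.$$

Expand this into at most $r^k$ terms. No weight depends on both members of a pair. So by (5), a term with $j\ne0$ for some pair has an average of modulus at most $r^kr^{-n/2}$. In the remaining term, averaging over the non-spare nodes of $D$ replaces their weights by one. The weights of spare nodes do not depend on $z_{y_0}$, so that term averages to zero.

In both patterns, $|\mathbb E_p[\omega^\sigma|e]|\le\delta:=(r^2/\varepsilon)^kr^{-n/2}$ on the whole strong extension. Fourier inversion gives $|p(\sigma=c|e)-1/r|\le\delta$ for every $c$. It suffices to choose $n$ so that $r\delta\le\varepsilon/2$. □

### 3.4 TERNARY VARIABLES

Theorem 2 uses large domains. With three states we can still make the epistemic interval wider than the strong one by any factor.

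**Theorem 3.** *Consider a structure that is not sequential. For $0<\theta\le1/2$, there are a credal network with this structure, whose variables are at most ternary, and an event about $X_q$ whose strong posterior interval has width $O(\theta^2)$ and whose epistemic interval has width $\Omega(\theta)$. The constants depend only on the structure.*

*Proof.* The nodes of $D$ take values in $\{-1,1\}$ or $\{-1,0,1\}$, and $W_d:=\{1+\beta x_d:|\beta|\le\theta\}$. Spare nodes are binary and pinned at $1$. We construct a function $f$ of $X_q$ with $|f|\le2$, and a product $h$ of variables of $A\cup D$ in which each $X_d$ with $d\in D$ occurs once, such that

$$\mathbb E_0[f|e]=0,\qquad \mathbb E_0[f\,\beta(X_{\mathrm{pa}(d)})X_d\,|\,e]=0,\qquad |\mathbb E_0[fh|e]|\ge\tfrac23 \tag{6}$$

for all $d\in D$ and all functions $\beta$.

This suffices. When the numerator of (4) is expanded, its terms of degree zero and one in the $\beta$'s vanish. Every strong posterior expectation therefore has modulus at most $2^{k+1}\theta^2/(1-\theta)^k$. Lemma 3, applied to $\rho=1\pm\theta h$, shows that the epistemic interval contains $[-\theta/3,\theta/3]$. Our $f$ takes two values, so it is an affine function of the indicator of an event.

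*Pattern (b).* Apply Lemma 2(i) with the two-element group, written as $\{-1,1\}$. Given $e$, this makes $X_q=X_{y_0}$ and $X_d=X_b$ for each pair. Put

$$f:=X_q,\qquad h:=X_{y_0}\prod_{(d,b)}X_dX_b\prod_{d\text{ spare}}X_d.$$

Given $e$, the function $f$ has mean zero and $fh=1$. For the middle identity of (6), negate both variables of the pair that contains $d$, or negate $X_{y_0}$ and $X_q$ if $d$ is spare. This preserves the posterior law of $X_{A\cup D\cup\{q\}}$ and fixes $X_{\mathrm{pa}(d)}$, but reverses the sign of the integrand.

*Pattern (a).* Represent $\mathbb Z_3$ by $\{-1,0,1\}$ and apply Lemma 2 to $q,b_1,b_2$. If $b_j\in A$, let it take values in $\{-1,1\}$ instead, and filter it by the channel that outputs $v$ with probability $(1+x_{b_j}v)/3$. Let $V_0:=X_q$. Let $V_j$ be the output of the channel if $b_j\in A$, and $X_{b_j}$ otherwise.

Given $e$, the triple $V$ has one of the two laws in Lemma 2(ii). This includes the case $q\in\{b_1,b_2\}$, where Lemma 2(i) gives the first law. Given $V$ and $e$, the variables $X_{b_1},X_{b_2}$ are independent with means $V_1,V_2$. Using real arithmetic, put

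$$f:=3X_q^2-2,\qquad h:=X_{b_1}X_{b_2}\prod_{d\text{ spare}}X_d.$$

As $V_0$ is uniform, $\mathbb E_0[f|e]=0$. The symmetry $V\mapsto-V$ gives $\mathbb E_0[fX_{b_j}|e]=0$. The product $\beta(X_{\mathrm{pa}(d)})X_d$ involves at most one $X_{b_j}$, and is affine in it, because either $b_j=d$ or $X_{b_j}$ is binary. Its other arguments are independent of $(V,X_{b_1},X_{b_2})$. This proves the middle identity.

Finally, $\mathbb E_0[fh|e]=\mathbb E_0[(3V_0^2-2)V_1V_2|e]$. Up to sign, this equals $(1+1)/3$ for the first law and $(1+1+2+2)/9$ for the second. Both values are $2/3$. □

Neither Theorem 2 nor Theorem 3 needs zero probabilities. We may mix each precise table with a sufficiently small multiple of the uniform one. The proof of Lemma 3 is unaffected, and the posterior expectations used above vary continuously.

Three states cannot be reduced to two.

**Example 2.** *Let $G$ have arcs $z\to o\to q$ and $z\to o'\leftarrow q$, with $O=\{o,o'\}$ and $I=\{q\}$. Since $z\in R(q)$, there is a loop. Suppose that $X_q$ is binary. In the epistemic extension, the posterior probability of $X_q=1$ is nondecreasing in each of the numbers $p(X_q=1|x_z,x_o)$. At the observed value of $x_o$, these all range over the same interval. Both bounds are therefore attained by choices that ignore $x_z$, and the two concepts agree.*

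### 3.5 TREES AND OTHER SPECIAL CASES

**Corollary 2.** *In each case below, the stated condition is necessary and sufficient for agreement on all networks with the given structure.*

*(i) $G$ is a tree. Let $s_1\to\dots\to s_m=q$ be the longest directed path of unobserved nodes that ends at $q$. The condition is that every imprecise descendant of $s_1$ has its parent on this path.*

*(ii) $O=\emptyset$. The condition is that the imprecise nodes lie on one directed path and that, for each $d\in I$, all children of nodes in $\mathrm{an}(d)\setminus\mathrm{pa}(d)$ belong to $\mathrm{an}(d)$.*

*(iii) $O=N\setminus\{q\}$. The condition is that every imprecise descendant of $q$ is a child of $q$.*

*Proof.* (i) The active nodes are the imprecise nodes in the subtree rooted at $s_1$. One that violates the condition has an ancestor on the path in its region, which gives a loop. Otherwise, list $s_1$, its children off the path, $s_2$, its children off the path, and so on. All precedence arcs point forward in this list.

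(ii) All imprecise nodes are active, and $R(d)\supseteq N\setminus\mathrm{an}(d)$. Two imprecise nodes thus form a cycle unless one is an ancestor of the other. The condition on children says that $R(d)=N\setminus\mathrm{an}(d)$, that is, that there is no loop. When both conditions hold, precedence arcs lead only to descendants.

(iii) The active nodes are the imprecise nodes among $q$ and its descendants. A descendant that is not a child has $q$ in its region, which gives a loop. A child $d$ has $R(d)=\{d\}$, and $R(q)$ consists of $q$ and its children. So under the condition, precedence arcs again lead only to descendants. □

Part (i) contains the theorem of Mauá et al. (2013) on predictive HMMs. The criterion also shows how far that theorem extends. If the manifest nodes are observed, adding arcs between consecutive manifest nodes keeps all precedence arcs pointing forward in time. Prediction in such autoregressive models is therefore the same under both concepts, and takes polynomial time. In contrast, suppose that the hidden chain is of second order. A single imprecise observation at an interior time $t$ then creates a loop, through the arc from state $t-1$ to state $t+1$, and Theorem 2 applies.

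Unobserved vacuous roots other than $q$ can be deleted before the test. Conditioning on such a root preserves (1) at all other nodes. Under either concept, the lower expectation is therefore the minimum over the networks in which the root is fixed. When no other imprecise nodes remain, this is the second equivalence of Mauá et al. (2013).

## 4 CONCLUSION

We have characterized the structures on which strong independence and epistemic irrelevance always give the same inferences. On these structures the choice of concept has no effect, and inference reduces to that in Bayesian networks. On every other structure, strong independence can yield an almost exact probability where epistemic irrelevance yields almost no information. The structure alone thus guarantees approximate agreement only when it guarantees exact agreement.

The criterion concerns all parameter values at once, and particular networks can agree when it fails. It is exact for ternary variables. We leave open the corresponding criteria for binary variables and for networks in which specified non-root nodes must be vacuous.
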